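# Cheap shots at the bandit: Near-square-root regret for every fixed tractable valued constraint language

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit linear optimization over the solutions of a valued constraint satisfaction problem. Fix a finite set Γ of cost functions on a finite domain, possibly including hard constraints. In each round the learner picks a feasible assignment to a known instance over Γ, an adaptive adversary gives each term a weight in $[0,1]$, and the learner sees only the weighted total. The known general-purpose efficient algorithms with regret about $\sqrt T$ must optimize over weights of both signs, which is NP-hard already for cuts. With an optimizer for nonnegative weights only, the known reductions separate exploration from exploitation and have regret of order $T^{2/3}$.

We prove that for every Γ on the tractable side of the offline dichotomy, a $\mathrm{poly}(d,T)$-time algorithm has expected regret $\mathrm{poly}(d)\sqrt T\log^{3/2}(dT)$. Here $d-1$ is the number of terms, and the polynomials depend on Γ. For every other Γ, regret $\mathrm{poly}(d)T^{1-\delta}$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main step is to span the relevant near-optimal assignments by a short list of near-optimal assignments.

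## 1 Introduction

Nadia runs a service with many components, and each day she assigns every component to one of a few sites. Components that exchange data are charged according to the distance between their sites. The amount of traffic changes unpredictably, and her bill shows only the daily total. For some layouts of the sites, such as a tree, she could quickly compute the best assignment if she knew the traffic. Can she also learn it quickly from the bills, at the best possible rate?

This is a case of online geometric optimization with bandit feedback. In round $t$ the learner picks $\mathbf x^t\in S\subset\mathbb R^d$. The adversary, knowing her earlier decisions, picks a cost vector $\mathbf c^t$. She pays and observes $\mathbf c^t\cdot\mathbf x^t$, and her *regret* is

$$\sum_{t=1}^T \mathbf c^t\cdot\mathbf x^t-\min_{\mathbf x\in S}\sum_{t=1}^T\mathbf c^t\cdot\mathbf x .$$

For Nadia, $\mathbf x$ lists distances and $\mathbf c$ lists amounts of traffic. Her offline problem is easy only because traffic is nonnegative. With two sites it is a minimum cut problem, and negative traffic would turn it into maximum cut.

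We answer her question for all *valued constraint satisfaction problems* (VCSPs), in which the objective is a weighted sum of local costs drawn from a fixed finite language. Tractable examples include minimum cut, sums of bounded-arity functions that are $k$-submodular or submodular on a fixed finite lattice [20], and multifacility location on a fixed orientable modular graph [16].

### 1.1 Previous work.

Awerbuch and Kleinberg [2] introduced barycentric spanners and obtained regret $T^{2/3}$ against an oblivious adversary. McMahan and Blum [27] obtained $T^{3/4}$ against an adaptive one. Dani and Hayes [11] improved this to $T^{2/3}$, and showed that exploring at a fixed rate from a fixed distribution cannot do better.

The rate $\sqrt T$ was later reached [12, 3], also in polynomial time [1, 17, 28] and against adaptive adversaries [24, 31]. These efficient algorithms need access to the whole convex hull of $S$. In particular, they need optimization of linear functions of arbitrary sign to be tractable.

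Kakade, Kalai and Ligett [18] showed that the explore-and-exploit method needs less: a spanner, and an optimizer for nonnegative costs, which may even be approximate. Their exponent is $2/3$. Garber [13] and Hazan, Hu, Li and Li [14] reduced the number of optimizer calls while keeping this exponent.

For submodular set functions, the Lovász extension reduces the problem to bandit convex optimization [15], where $\sqrt T$ is attainable in polynomial time [6]. We know of no earlier efficient $\sqrt T$ bound for, say, non-distributive lattices or $k$-submodular terms with $k\ge3$. In the different model of robust bandits, efficient planning does not imply efficient learning unless $\mathrm{NP}=\mathrm{RP}$ [21].

| What is assumed | Regret in polynomial time |
|---|---|
| Optimizer for costs of any sign | $T^{2/3}$ [11], later $\sqrt T$ [17, 31] |
| Optimizer for nonnegative costs, and a spanner | $T^{2/3}$ [18, 13, 14] |
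| Submodular set functions | $T^{2/3}$ [15], later $\sqrt T$ via [6] |
| Any fixed tractable valued constraint language | $\sqrt T$ (this paper) |

Table 1: Dependence on $T$, omitting logarithms and polynomial factors in the problem size.

The offline complexity of every language is known, through the work of Kozik and Ochremiak [22], Kolmogorov, Krokhin and Rolínek [19], Bulatov [7] and Zhuk [30]. We call a language *tractable* if it satisfies their algebraic criterion, stated in Section 2. The offline problem is in P for these languages and NP-hard for all others.

### 1.2 Main results.

Let Γ have domain size $q$ and arities at most $r$. Consider feasible instances with $d-1$ terms, whose weights lie in $[0,1]$.

**Theorem 1.1.** *Fix a finite valued constraint language Γ.*

*(a) If Γ is tractable, there is a bandit algorithm, running in time $\mathrm{poly}(d,T)$, whose expected regret against every adaptive adversary is*
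$$O_\Gamma\big(d^{\,2rq+9}\sqrt T\log^{3/2}(dT)\big).$$

*(b) If Γ is not tractable and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm has expected regret $\mathrm{poly}(d)\,T^{1-\delta}$ for a constant $\delta>0$, even with full information and constant weights.*

Part (b) follows easily from the offline dichotomy, so the contribution is part (a). It shows that no language is easy offline but computationally stuck at $T^{2/3}$ under bandit feedback. The exponent $1/2$ is optimal on every instance where no single assignment is best for all weights (Proposition 7.1). We have not tried to optimize the power of $d$.

The proof uses *cheap spanners* (Definition 2.1). For given nonnegative costs, a cheap spanner spans each potential optimum using decisions that are at most polynomially more suboptimal than it is. Theorem 2.2 shows, for any decision set, that such spanners suffice for regret about $\sqrt T$. The rest of the work is to construct them from the algebra of a tractable language.

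### 1.3 Organization of the paper.

Section 2 gives the definitions and reduces Theorem 1.1(a) to Theorem 2.2 and three statements, numbered (1), (2) and (3). Sections 3, 4 and 5 prove these statements in turn. Section 6 describes the bandit algorithm and proves Theorem 2.2. Section 7 contains the lower bounds. The Appendix deals with rounding.

## 2 Problem Formulation

Let $S\subset[-1,1]^d$ be a finite set of rational points, with $d\ge2$. Coordinates are numbered $0,\dots,d-1$, and every point of $S$ has coordinate $0$ equal to $1$. Cost vectors lie in $[0,1]^d$, and the horizon $T$ is known. For $\theta\ge0$, the *excess* of $\mathbf x$ is

$$\mathrm{exc}_\theta(\mathbf x)=\theta\cdot\mathbf x-\min_{\mathbf x'\in S}\theta\cdot\mathbf x' .$$

Let $Y$ be the set of points of $S$ that are the unique minimizer of some strictly positive cost vector. A small generic positive perturbation shows that every $\theta\ge0$ has a minimizer in $Y$. So it is enough to compete with $Y$.

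**Definition 2.1.** Let $C\ge1$. A set $W\subseteq S$ is a *$C$-cheap spanner* for $\theta\ge 0$ if, for every $\mathbf y\in Y$ and every $\eta\in\mathbb R^d$, some $\mathbf w\in W$ satisfies

$$\mathrm{exc}_\theta(\mathbf w)\le C\,\mathrm{exc}_\theta(\mathbf y)\qquad\text{and}\qquad|\eta\cdot\mathbf y|\le C\,|\eta\cdot\mathbf w| .$$

Taking $\mathbf y$ optimal shows that $W$ contains a minimizer of θ.

**Theorem 2.2.** *Let $C$ be a known integer. Suppose a $C$-cheap spanner can be listed in polynomial time for every rational $\theta\ge0$. Then there is a bandit algorithm, running in time polynomial in the input size, $C$ and $T$, whose expected regret against every adaptive adversary is $O(C^2d^9\sqrt T\log^{3/2}(dT))$.*

A *language* Γ is a finite set of functions $f:D^k\to\mathbb Q\cup\{\infty\}$, where $|D|=q$ and $k\le r$. After scaling, their finite values lie in $[-1,1]$.

An *instance* has a variable set $V$ and terms $j=1,\dots,d-1$. Term $j$ applies some $f_j\in\Gamma$ to a tuple of variables, called its *scope*. We write $x[j]$ for the restriction of $x\in D^V$ to that scope. We assume every variable occurs in some scope, so $|V|\le rd$.

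An assignment $x$ is *feasible* if every $f_j(x[j])$ is finite. This is required whatever the weights are. The decision set $S$ consists of the vectors

$$\phi(x)=\big(1,f_1(x[1]),\dots,f_{d-1}(x[d-1])\big),\qquad x\text{ feasible}.$$

We abbreviate $\mathrm{exc}_\theta(\phi(x))$ to $\mathrm{exc}_\theta(x)$.

An operation $g:D^m\to D$ acts on tuples coordinate by coordinate. It is *idempotent* if $g(a,\dots,a)=a$, and *cyclic* if it is invariant under cyclic shifts of its arguments. A *fractional polymorphism* of Γ is a distribution ω on $m$-ary operations such that

$$\mathbf E_{g\sim\omega}\,f\big(g(a^1,\dots,a^m)\big)\le\frac1m\sum_{l=1}^m f(a^l)$$

for all $f\in\Gamma$ and all tuples $a^1,\dots,a^m$ of finite cost.

We call Γ *tractable* if there is a subset $D'\subseteq D$ with two properties:

- Every feasible instance has an optimal assignment with values in $D'$.
- The restriction of Γ to $D'$ has a fractional polymorphism of arity $m\ge2$ supported on idempotent cyclic operations.

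We use three published results.

**Fact A** ([22]; see also [19]). If Γ is not tractable, minimizing an instance over Γ is NP-hard.

**Fact B** ([7, 30]). Fix finitely many relations on $D$ that are preserved by an idempotent cyclic operation of arity at least 2. Satisfiability of systems of constraints using these relations is decidable in polynomial time.

Idempotent operations preserve *pins*, that is, constraints $x_v=a$. So pins may be added to such a system, and a solution can also be found in polynomial time.

**Fact C** ([19]). Suppose Γ has a fractional polymorphism of arity at least 2 supported on cyclic operations. Restrict each variable of a feasible instance to the values it takes in feasible assignments. Then the basic linear programming relaxation has the same optimum as the instance.

This relaxation chooses a distribution on values for each variable and a distribution on finite-cost tuples for each term, with consistent marginals. It minimizes the total expected cost.

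From here through Section 5, Γ is tractable. Repeating terms and taking limits shows that restricting to $D'$ preserves the optimum for all nonnegative weights. We therefore assume $D'=D$, and fix ω.

Adding pins and the constraints "$f<\infty$" to Γ keeps ω a fractional polymorphism. So Facts B and C compute the optimal value for any rational $\theta\ge0$ and any pins.

For a given θ, let $\mu_j(a)$ be the least excess of a feasible $x$ with $x[j]=a$, or $\infty$ if there is none. These numbers are computable in polynomial time. Define

$$\mathrm{level}(x)=\max_j\mu_j(x[j])\le\mathrm{exc}_\theta(x).$$

For each of the at most $dq^r$ finite values $b$ taken by the functions $\mu_j$, we construct three objects in polynomial time:

- a constraint system whose solution set $R$ consists of feasible assignments;
- a map $e:R\to R$;
- a list $W_b\subseteq R$.

They satisfy the following, for an integer $C=O_\Gamma(d^{rq})$.

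$$R\text{ contains every feasible }x\text{ of level at most }b,\text{ and }\mathrm{exc}_\theta\le Cb\text{ on }R.\tag{1}$$

$$\phi(e(x))=\phi(x)\quad\text{whenever }x\in R\text{ and }\phi(x)\in Y.\tag{2}$$

$$\max_{x\in e(R)}|\eta\cdot\phi(x)|\le C\max_{w\in W_b}|\eta\cdot\phi(w)|\quad\text{for all }\eta\in\mathbb R^d.\tag{3}$$

These imply that $\bigcup_b\phi(W_b)$ is a $C$-cheap spanner. Indeed, given $\mathbf y=\phi(x)\in Y$ and η, take $b=\mathrm{level}(x)$. By (1) and (2), $\mathbf y\in\phi(e(R))$. By (3), some $w\in W_b$ has $|\eta\cdot\mathbf y|\le C|\eta\cdot\phi(w)|$. By (1), its excess is at most $Cb\le C\,\mathrm{exc}_\theta(\mathbf y)$. Theorem 2.2 now gives Theorem 1.1(a). □

## 3 Near-optimal assignments

We first replace the global condition of having small excess by local constraints.

**Lemma 3.1.** *Every feasible $x$ satisfies $\mathrm{exc}_\theta(x)\le\sum_j\mu_j(x[j])$.*

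*Proof.* Write the relaxation in Fact C with equality constraints and nonnegative variables. An optimal dual solution expresses the objective, on the feasible region, as the optimal value plus a nonnegative combination of the variables. Evaluate this at the integral point corresponding to $x$, and charge the contribution of each $v\in V$ to one term containing $v$. Since the relaxation is exact, we get functions $\kappa_j\ge0$ with

$$\mathrm{exc}_\theta(x)=\sum_j\kappa_j(x[j])\qquad\text{for every feasible }x.$$

Applying this to an assignment attaining $\mu_j(a)$ shows that $\kappa_j(a)\le\mu_j(a)$. □

*Proof of (1).* Let $R_j$ be the closure of $\{a:\mu_j(a)\le b\}$ under the operations in the support of ω, and put

$$R=\{x\in D^V: x[j]\in R_j\text{ for all }j\}.$$

This set contains all feasible assignments of level at most $b$, including the optimal ones.

Let $1/A$ be the least positive probability in ω. Excesses are nonnegative, so for $g$ in the support and feasible $x^1,\dots,x^m$,

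$$\mathrm{exc}_\theta\big(g(x^1,\dots,x^m)\big)\le A\max_l\mathrm{exc}_\theta(x^l).$$

Hence $\mu_j(g(a^1,\dots,a^m))\le A\max_l\mu_j(a^l)$. Forming the closure adds at most $q^r$ tuples, so $\mu_j\le A^{q^r}b$ on $R_j$. Thus every $x\in R$ is feasible, and by Lemma 3.1 its excess is at most $dA^{q^r}b$. □

The set $R$ is closed under the support of ω. Fact B therefore lets us solve any system made of copies of $R$, pins, and equalities between variables.

## 4 Folding

The set $R$ may still be complicated. For instance, it may be the solution set of a Horn formula. We now fold it onto a simpler set without losing any point of $Y$.

An idempotent operation $g$ of arity at least 3 is a *weak near-unanimity* (WNU) operation if $g(a,\dots,a,b,a,\dots,a)$ does not depend on the position of $b$. We write this value as $a\circ b$. If always $a\circ b=a$, then $g$ is a *near-unanimity* (NU) operation.

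**Lemma 4.1.** *Some WNU operation $g$, composed from the support of ω, has the following property. For every instance and all nonnegative weights, if $x$ is optimal and $z$ is feasible, then $x\circ z$ is optimal.*

*Proof.* Draw $g_1,g_2,\dots$ independently from ω. Put $t_1=g_1$ and $t_k=g_k(t_{k-1},\dots,t_{k-1})$, with the $m$ copies applied to disjoint blocks of arguments. For $k\ge2$, the operation $t_k$ is a WNU. Its binary operation satisfies

$$x\circ_kz=g_k(x,\dots,x,\,x\circ_{k-1}z),\qquad x\circ_0z=z.$$

If $x$ is optimal, then $\mathbf E\,\mathrm{exc}(x\circ_kz)\le m^{-k}\,\mathrm{exc}(z)$. So for a fixed instance, weights, $x$ and $z$, the probability that $x\circ_kz$ is optimal tends to 1.

There are only finitely many binary operations on $D$. Suppose each one that can arise as $\circ_k$ with $k\ge2$ has a counterexample, and choose one counterexample for each. By a union bound, for large $k$ some outcome $\circ_k$ succeeds on all the chosen counterexamples, including its own. This is a contradiction. □

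A related averaging argument produces NU operations in [10]. Our $g$ depends only on Γ, so it can be built into the algorithm.

For a nonempty $Q\subseteq D^V$, let $Q_v$ be its projection to coordinate $v$.

- A map $e:Q\to Q$ is *coordinatewise* if $e(x)_v=e_v(x_v)$ for some maps $e_v:Q_v\to Q_v$.
- It is a *retraction* if also $e^2=e$. The $q!$-th power of any coordinatewise map is a retraction.
- $Q$ is an *NU set* if there are NU operations $N_v$ on the sets $Q_v$, all of the same arity, which together preserve $Q$.

The next proof uses the iteration by which Maróti and McKenzie [26] obtain special WNU operations.

**Lemma 4.2.** *In polynomial time one can find a retraction $e$ of $R$ such that $e(R)$ is an NU set, and $e(X)\subseteq X$ for every $X\subseteq R$ with $X\circ R\subseteq X$.*

*Proof.* We maintain a retraction with the second property, starting from the identity. Let $Q=e(R)$. On each $Q_v$, the composition $e_vg$ is a WNU, with binary operation $a*b=e_v(a\circ b)$. Together these operations preserve $Q$.

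Compose each of them with itself on disjoint blocks, to depth $q!$. This gives WNU operations $N_v$ preserving $Q$. Their binary operation $a\star b$ is obtained by applying the map $b\mapsto a*b$ exactly $q!$ times. Therefore

$$a\star(a\star b)=a\star b .$$

If $a\star b=a$ for all $v$ and all $a,b\in Q_v$, then $Q$ is an NU set and we stop.

Otherwise take $v$ and $a,b\in Q_v$ with $c=a\star b\ne a$. Find an element of $R$ with value $c$ at $v$, and apply $e$ to get $z\in Q$ with $z_v=c$. Define $U(x)=e(x)\star z$. This is a coordinatewise map from $R$ into $Q$.

For each $x$ we have $U(x)=e(e(x)\circ z')$ for some $z'\in R$. So $U$ preserves every set $X$ in the statement. Moreover $a\star c=c=c\star c$, so the image of $U_v$ is a proper subset of $Q_v$.

Replace $e$ by $U^{q!}$. The sum $\sum_v|Q_v|$ decreases, so there are at most $q|V|$ iterations. □

*Proof of (2).* Let $\phi(x)\in Y$. For some weights, the optimal assignments are exactly those with vector $\phi(x)$. Since $R$ is closed under $g$, Lemma 4.1 shows that $X=\{x'\in R:\phi(x')=\phi(x)\}$ satisfies $X\circ R\subseteq X$. Hence $e(x)\in X$. □

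## 5 Tight pairs

We show that any two elements of an NU set are joined by a short chain of simple steps. The change in a sum of local functions across one step can then be controlled recursively.

**Definition 5.1.** A pair $x,x'\in Q$ is *tight* if there are no coordinates $i,v$ and no $z\in Q$ with

$$z_i=x_i\ne x'_i\qquad\text{and}\qquad z_v=x'_v\ne x_v .$$

The condition is symmetric in $x$ and $x'$, and it holds when $x=x'$.

**Lemma 5.2.** *Any two elements of an NU set are joined by a chain of tight pairs.*

*Proof.* We use induction on the number of coordinates where $x$ and $x'$ differ. If the pair is not tight, take $i,v,z$ as in the definition. Let $N$ be the NU operation, of arity $k$. Define

$$u^l=N(\underbrace{x',\dots,x'}_{l},x,\dots,x),\qquad w^l=N(\underbrace{x',\dots,x'}_{l-1},z,x,\dots,x).$$

By near-unanimity, all these elements agree with $x$ wherever $x$ and $x'$ agree. In addition, $w^l$ agrees with $u^{l-1}$ at $i$, and with $u^l$ at $v$. So the inductive hypothesis applies to each consecutive pair in $x=u^0,w^1,u^1,\dots,w^k,u^k=x'$. □

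This chain may be exponentially long. We shorten it by applying the same lemma to self-maps of $Q$, in the spirit of dismantling arguments for relational structures [23, 5].

**Lemma 5.3.** *In an NU set $Q$ with $n$ coordinates, any two elements are joined by a chain of at most $2q\,q!\,n$ tight pairs.*

*Proof.* We show, by induction on $s=\sum_v(|Q_v|-1)$, that some element can be reached from every other in at most $q!\,s$ steps. The case $s=0$ is trivial.

Let $\mathcal E$ be the set of coordinatewise maps $Q\to Q$. View each map as a tuple indexed by the pairs $(v,a)$ with $a\in Q_v$. Then $\mathcal E$ is an NU set, using $N_v$ at coordinate $(v,a)$. It contains the identity and, for each $z\in Q$, the constant map with value $z$.

By Lemma 5.2, a chain of tight pairs in $\mathcal E$ joins the identity to a constant map. Since $|Q|>1$, the chain contains a tight pair $E,E'$ in which $E$ is a bijection of $Q$ and $E'$ is not.

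For every $x\in Q$, the pair $E(x),E'(x)$ is tight in $Q$. Indeed, suppose $i,v,z$ violated tightness. Then the coordinates $(i,x_i)$ and $(v,x_v)$, with the constant map $z$, would violate tightness of $E,E'$.

The inverse of $E$ is a power of $E$. Hence $U=E'E^{-1}$ is coordinatewise and not injective, and $x,U(x)$ is tight for every $x$. So every $x$ reaches $Q'=U^{q!}(Q)$ in $q!$ steps.

The set $Q'$ has a smaller value of $s$, and it is an NU set under $U^{q!}N$. A tight pair of $Q'$ is also tight in $Q$, because the retraction $U^{q!}$ would carry a violating $z\in Q$ to a violating element of $Q'$. The inductive hypothesis for $Q'$ completes the proof. □

A *gluing* of $e(R)$ is the solution set of a system consisting of copies of $e(R)$, pins, and equalities between copies of the same variable.

We can test a gluing for emptiness, and find an element, in polynomial time. First check that each pinned value lies in the corresponding projection of $e(R)$. Then solve the same system with $R$ in place of $e(R)$, and apply $e$ to each copy.

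Every nonempty gluing is an NU set, since the operations $N_v$ preserve pins and these equalities.

The *height* of a scope in $Q$ is $\sum_v(|Q_v|-1)$, summed over its variables. Given a list of scopes, a function on $Q$ is *local* if it is a constant plus a sum of real functions, each depending on one scope in the list.

**Theorem 5.4.** *Fix $k$. Given a nonempty gluing $Q$ with $n$ coordinates and a list of scopes of height at most $k$, one can list in polynomial time a set $W\subseteq Q$ such that every local function $p$ satisfies*

$$\max_Q|p|\le C_k(n)\max_W|p|,\qquad\text{where } C_k(n)=O_{q,k}(n^k).$$

*Proof.* Put one element $w^0\in Q$ into $W$. If $k=0$, every local function is constant on $Q$, and we are done.

Otherwise consider each coordinate $i$ and each ordered pair of distinct values $a,a'\in Q_i$. Call $v$ *affected* if each of the two pins $x_i=a$ and $x_i=a'$, taken separately, rules out some value in $Q_v$. This can be tested in polynomial time. Define

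$$P=\{(x,x')\in Q\times Q:\ x_i=a,\ x'_i=a',\ x_v=x'_v\text{ for all unaffected }v\}.$$

This is a gluing with $2n$ coordinates. As its scopes, take both copies of each scope that contains an affected variable. If $P$ is nonempty, these scopes have height at most $k-1$ in $P$. Recursively find a list $W_P\subseteq P$, and add both halves of each of its elements to $W$. The recursion has depth $k$ and polynomial branching, so it takes polynomial time.

Let $p$ be local on $Q$. The function $p(x')-p(x)$ is local on $P$, since the summands with no affected variable cancel. By induction,

$$|p(x')-p(x)|\le 2\,C_{k-1}(2n)\max_W|p|\qquad\text{for all }(x,x')\in P.$$

Every tight pair $x\ne x'$ lies in one of the sets $P$. To see this, choose $i$ with $x_i\ne x'_i$. Whenever $x_v\ne x'_v$, tightness says that pinning $i$ to $x_i$ rules out $x'_v$, and pinning $i$ to $x'_i$ rules out $x_v$. So $v$ is affected.

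By Lemma 5.3, every element of $Q$ is at most $2q\,q!\,n$ tight steps from $w^0$. We may therefore take $C_k(n)=1+4q\,q!\,n\,C_{k-1}(2n)$. □

The exact question of whether a low-degree polynomial vanishes on all solutions of a constraint system is studied as an ideal membership problem [8]. Our application needs the quantitative bound above.

*Proof of (3).* Apply Theorem 5.4 to $Q=e(R)$, with the scopes of the instance and $k=r(q-1)$. Every function $\eta\cdot\phi$ is local. □

## 6 From cheap spanners to low regret

We now prove Theorem 2.2. Norms are Euclidean unless marked otherwise. Put $\epsilon=1/T$ and $K=C(C+1)$, and let

$$Y^+=\{\mathbf y+\xi:\ \mathbf y\in Y,\ \xi_0=0,\ \|\xi\|\le\epsilon/2\}.$$

Our first lemma strengthens the separation-or-decomposition procedures of [9, 14]. Those procedures find a random decision that costs no more than a given point. We also need its observed loss to estimate the loss of that point. The proof uses Blackwell's approachability argument [4].

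**Lemma 6.1.** *Given a rational $\mathbf p$ with $p_0=1$, one can in polynomial time do one of the following.*

1. *Find a linear functional $a$ that is positive on $Y^+$ and has $a(\mathbf p)=0$.*
2. *Verify that $\mathbf p\in[-2,2]^d$, and find a distribution on pairs $(\mathbf x,s)\in S\times\{\pm1\}$ with*
$$\|(\mathbf E\,\mathbf x-\mathbf p)_+\|\le2\epsilon,\qquad\|\mathbf E(sK\mathbf x)-\mathbf p\|\le2\epsilon .$$

*Proof.* If some $|p_i|>2$, return $a(\mathbf y)=\pm(p_iy_0-y_i)$ with the appropriate sign. Otherwise we build a list of pairs $(\mathbf x^l,s^l)$. After $k$ pairs, set

$$\theta=\Big(\sum_{l\le k}(\mathbf x^l-\mathbf p)\Big)_+,\qquad\eta=\sum_{l\le k}(\mathbf p-s^lK\mathbf x^l),\qquad\nu_k=\|(\theta,\eta)\| .$$

Compute a cheap spanner $W$ for θ. Let β be the minimum of $\theta\cdot\mathbf x-sK\,\eta\cdot\mathbf x$ over $W\times\{\pm1\}$.

We claim that $\beta\le(\theta-\eta)\cdot\mathbf y$ for all $\mathbf y\in Y$. If $\eta\cdot\mathbf y\le\mathrm{exc}_\theta(\mathbf y)$, this follows by using the minimizer of θ in $W$. Otherwise the point $\mathbf w$ of Definition 2.1 gives

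$$\beta\le\min_{\mathbf x\in S}\theta\cdot\mathbf x+C\,\eta\cdot\mathbf y-(C+1)\,\eta\cdot\mathbf y\le(\theta-\eta)\cdot\mathbf y .$$

If $\beta>(\theta-\eta)\cdot\mathbf p+\epsilon\nu_k$, return $a(\mathbf y)=(\theta-\eta)\cdot(\mathbf y-y_0\mathbf p)$. It is positive on $Y^+$, by the claim and the bound $\|\theta-\eta\|\le2\nu_k$.

Otherwise append the minimizing pair to the list. Expanding the squares gives

$$\nu_{k+1}^2\le\nu_k^2+2\big(\beta-(\theta-\eta)\cdot\mathbf p\big)+9dK^2\le(\nu_k+\epsilon)^2+9dK^2 .$$

By induction, $\nu_k\le\epsilon k+3K\sqrt{dk}$. When $k=9dK^2T^2$ we have $\nu_k/k\le2\epsilon$, and we return the uniform distribution on the list. □

Like [14, 25], our algorithm refines an outer approximation to the decision set. We use a simplicial cone. The algorithm maintains a basis $h_1,\dots,h_d$ of linear functionals, each positive on $Y^+$. Let $H$ be their matrix and $\mathbf b_1,\dots,\mathbf b_d$ the dual basis. Put

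$$\mathbf z=\sum_i\mathbf b_i,\qquad\alpha_i=(\mathbf b_i)_0,\qquad\tau=\frac1{16d^3}.$$

Then $y_0=\sum_i\alpha_ih_i(\mathbf y)$ and $z_0=\sum_i\alpha_i$.

Call a functional $a=\sum_ia_ih_i$ *deep* if it is positive on $Y^+$ and $\sum_ia_i\le\max_i|a_i|/(2d)$. If the functional $\mathbf y\mapsto y_0$ is not deep, then $|\alpha_i|<2dz_0$ for all $i$.

We use two repairs of the basis. The first is a version of the simplex update of Yamnitsky and Levin [29].

**Lemma 6.2.** *The following updates keep every $h_i$ positive on $Y^+$.*

1. *(Cut.) Given a deep functional, one can increase $\ln|\det H|$ by at least $\tau/4$ without changing $\sum_ih_i$.*
2. *(Shift.) If $\mathbf y\mapsto y_0$ is not deep and $z_0>2$, one can increase $\ln|\det H|$ by at least $3\tau/4$ while increasing $\sum_ih_i$ by at most $\tau/2$ on $Y^+$.*

*Proof.* We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$.

For a cut, scale $a$ so that its largest coefficient is $a_k=1$. If $\sum_ia_i>0$, then every $|a_i|\le d$. So in all cases $\sum_ia_i\le1/2$, that is, $\sum_{i\ne k}a_i\le-1/2$. Raise every coefficient below $-d$ to $-d$. This preserves both the last inequality and the positivity of $a$. Now set

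$$h_k\leftarrow(1-\tau)h_k+\tau a,\qquad h_i\leftarrow(1-\tau a_i)h_i\quad(i\ne k).$$

The sum of the functionals is unchanged. The determinant is multiplied by $\prod_{i\ne k}(1-\tau a_i)$, whose logarithm is at least $\tau/2-d^3\tau^2\ge\tau/4$.

For a shift, multiply each $h_i$ by $1+\tau\alpha_i/z_0$. The sum increases by $\tau/z_0<\tau/2$ on $Y^+$. The logarithm of the determinant increases by at least $\tau-4d^3\tau^2=3\tau/4$. □

The remaining parameters are

$$\rho=\frac1{32d^2},\quad\Delta=\frac{\rho^2}{10d},\quad M=28Kd^3,\quad\Lambda=\ln(4dT^3),\quad\lambda=\Big\lceil\frac{5M\sqrt{T\Lambda}}{\Delta}\Big\rceil,\quad L=d\ln(12d^{3/2}T^2).$$

> **Algorithm 6.3.** Start with $h_1(\mathbf y)=y_0$ and $h_{i+1}(\mathbf y)=y_i+2y_0$ for $1\le i<d$. Repeat the following until $T$ rounds have been played.
>
> 1. If $\mathbf y\mapsto y_0$ is deep, cut with it and return to step 1. Otherwise, if $z_0>2$, shift and return to step 1.
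> 2. For each $i$ and $\sigma=\pm1$, let $\mathbf p^{i\sigma}=\mathbf z+\sigma\mathbf b_i/(4d)$, and apply Lemma 6.1 to $\mathbf p^{i\sigma}/p_0^{i\sigma}$. If any call returns a functional, cut with it and return to step 1.
> 3. *(An epoch.)* Set $G=0\in\mathbb R^d$. While $\|G\|\le\rho$ and rounds remain, play a round as follows.
>    - Put $\pi_{i\sigma}=(1-16d^2\sigma G_i)/(2d)$ and $\bar{\mathbf p}=\sum_{i,\sigma}\pi_{i\sigma}\mathbf p^{i\sigma}$.
>    - Draw $(l,\sigma)$ with probability $\pi_{l\sigma}p_0^{l\sigma}/\bar p_0$. Then draw $(\mathbf x,s)$ from the distribution found for $(l,\sigma)$ in step 2.
>    - Play $\mathbf x$ and observe the loss ℓ.
>    - Add to $G$ the vector $\hat\gamma$ with coordinates $\displaystyle\hat\gamma_i=\frac{sK\ell}{\lambda}\Big(\frac{2d\sigma\bar p_0}{\pi_{l\sigma}}\mathbf 1[l=i]-\alpha_i\Big)$.
> 4. Multiply each $h_i$ by $1+G_i-\Delta$.
>
> If the total number of cuts and shifts exceeds $8(L+4d)/\tau$, give up and play a fixed decision.

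The algorithm is well defined. After step 1 we have $|\alpha_i|<2dz_0\le4d$, so $0<p_0^{i\sigma}\le3$. A functional returned in step 2 satisfies $\sum_la_l=-\sigma a_i/(4d)$, so it is deep. In step 3 the numbers $\pi_{i\sigma}$ sum to 1 and are at least $1/(4d)$.

It follows that $|\hat\gamma_i|\le M/\lambda$. Hence $\|G\|\le2\rho$ in step 4, and the multipliers there are positive. Apart from the rounding treated in the Appendix, the running time is clearly polynomial.

The point that the algorithm imitates in step 3 is

$$\bar{\mathbf p}=\mathbf z-4\sum_iG_i\mathbf b_i.\tag{4}$$

The factor 4 makes the play within an epoch react more strongly than the update in step 4. The resulting gain pays for the estimation error, and Δ subtracts that error for all comparators at once.

*Proof of Theorem 2.2.* In round $t$, let $G^t$ be the value of $G$ before the round, and define

$$\bar\ell^t=\frac{\mathbf c^t\cdot\bar{\mathbf p}}{\bar p_0},\qquad\psi^t(\mathbf y)=\mathbf c^t\cdot\mathbf y-\bar\ell^ty_0,\qquad\gamma_i^t=\frac{\psi^t(\mathbf b_i)}{\lambda}.$$

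Let $\mathbf E_t$ denote expectation given the past and $\mathbf c^t$. Lemma 6.1, nonnegativity of $\mathbf c^t$, and the identity $\mathbf b_i=2d(\mathbf p^{i,+1}-\mathbf p^{i,-1})$ give

$$\mathbf E_t\,\ell^t\le\bar\ell^t+\frac{2\sqrt d}{T},\qquad|\mathbf E_t\,\hat\gamma_i^t-\gamma_i^t|\le\frac{28d^2}{\lambda}\cdot\frac{2\sqrt d}{T}\le\frac{M}{\lambda T}.\tag{5}$$

In rounds after the algorithm gives up, set $\bar\ell^t=\ell^t$ and $G^t=\gamma^t=\hat\gamma^t=0$.

*Concentration.* Note that $\|G^t\|_1\le1$. Apply Azuma's inequality, with increments at most $2M/\lambda$, and take a union bound over at most $(d+1)T^2$ sums. With probability at least $1-1/T$, every interval $I$ of rounds and every $i$ satisfy

$$\Big|\sum_{t\in I}(\hat\gamma_i^t-\gamma_i^t)\Big|\le\Delta,\qquad\Big|\sum_{t\in I}G^t\cdot(\hat\gamma^t-\gamma^t)\Big|\le\Delta.\tag{6}$$

In fact the bound obtained, including the bias in (5), is $(M/\lambda)(1+2\sqrt{2T\Lambda})\le4\Delta/5$. Assume from now on that (6) holds.

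*An invariant.* Let $B$ equal $4d$ plus $\tau/2$ times the number of shifts so far. We claim that, between epochs and at the end of play,

$$0<\sum_ih_i(\mathbf y)\le B+\frac1\lambda\sum_t\psi^t(\mathbf y)\qquad\text{for all }\mathbf y\in Y^+,\tag{7}$$

where the sum is over the rounds played in epochs so far.

This holds initially, and Lemma 6.2 shows that repairs preserve it. An epoch $I$ increases the right side by

$$\sum_i\Big(\sum_{t\in I}\gamma_i^t\Big)h_i(\mathbf y)\ge\sum_i(G_i-\Delta)h_i(\mathbf y).$$

The last expression is exactly the change that step 4 makes to $\sum_ih_i(\mathbf y)$. This proves (7).

*A potential.* Let $\Phi=\ln|\det H|-B$, which starts at $-4d$. Every repair increases Φ by at least $\tau/4$. We show that an epoch ending with $\|G\|>\rho$ does not decrease it.

Since $\psi^t(\bar{\mathbf p})=0$, equation (4) gives $\sum_i\gamma_i^t=4\,G^t\cdot\gamma^t$. By (6),

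$$\begin{aligned}\sum_iG_i&\ge4\sum_{t\in I}G^t\cdot\hat\gamma^t-(d+4)\Delta\\&=2\|G\|^2-2\sum_{t\in I}\|\hat\gamma^t\|^2-(d+4)\Delta\\&\ge2\|G\|^2-(d+5)\Delta .\end{aligned}$$

The last line uses $\sum_t\|\hat\gamma^t\|^2\le TdM^2/\lambda^2\le d\Delta^2/25$. Also $\sum_i(G_i-\Delta)^2\le\|G\|^2+2\Delta$. Therefore

$$\sum_i\ln(1+G_i-\Delta)\ge\|G\|^2-(2d+7)\Delta\ge\rho^2-9d\Delta>0 .$$

*Bounding the potential.* On $Y^+$ we have $|\psi^t|\le4d$, so (7) gives $0<h_i\le B+4dT$ there. The set $Y^+$ contains a ball of radius $1/(2T)$ in the hyperplane $y_0=1$, centered in $[-1,1]^d$. It follows that $\|h_i\|\le3\sqrt d\,T(B+4dT)$. By Hadamard's inequality,

$$\ln|\det H|\le L+d\ln\Big(1+\frac{B}{4dT}\Big)\le L+\frac B4 .$$

Until the last epoch begins, we thus have $-4d\le\Phi\le L-3B/4$. So the algorithm never gives up, and $B\le\frac43(L+4d)$. The last epoch does not change $B$.

*Conclusion.* At the end of play, (7) gives

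$$\sum_t\bar\ell^t-\sum_t\mathbf c^t\cdot\mathbf y\le\lambda B\qquad\text{for all }\mathbf y\in Y\text{ simultaneously}.$$

When (6) fails, the left side is at most $3dT$. Combining this with (5), the expected regret is at most

$$\tfrac43\lambda(L+4d)+3d+2\sqrt d=O\big(C^2d^9\sqrt T\log^{3/2}(dT)\big).\qquad\square$$

## 7 Lower bounds

Both arguments in this section are standard.

*Proof of Theorem 1.1(b).* Suppose a polynomial-time algorithm has expected regret at most $d^kT^{1-\delta}$. Given an instance, run it under its time bound with all weights equal to 1 in every round. Return the best feasible assignment it plays, if there is one.

Distinct objective values differ by at least a constant $c_\Gamma>0$. Take $T\ge(4d^k/c_\Gamma)^{1/\delta}$. If the instance is feasible and no optimal assignment is played, the regret is at least $c_\Gamma T$. By Markov's inequality, this has probability at most $1/4$. So the offline problem is solved in randomized polynomial time, and Fact A gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

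**Proposition 7.1.** *If no point of $S$ is optimal for all costs in $[0,1]^d$, then some oblivious adversary forces expected regret $\Omega_S(\sqrt T)$, even with full information.*

*Proof.* The concave piecewise linear function $F(\mathbf c)=\min_{\mathbf x\in S}\mathbf c\cdot\mathbf x$ is not linear on the cube. So some interior point $\mathbf c$ has two distinct minimizers $\mathbf x,\mathbf x'$. Let $\mathbf c^t=\mathbf c\pm\delta(\mathbf x-\mathbf x')$, with independent fair signs and a small fixed $\delta>0$. Every algorithm has expected loss at least $TF(\mathbf c)$. The better of $\mathbf x$ and $\mathbf x'$ in hindsight has expected loss $TF(\mathbf c)-\Omega_S(\sqrt T)$. □

## Appendix

Three roundings keep the numbers in Algorithm 6.3 of polynomial length.

1. Round each $\hat\gamma_i$ toward zero to a multiple of $\Delta/(5T)$. This changes the sums in (6) by at most $\Delta/5$, which is the slack left there.
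2. In a cut, round the scaled and clipped coefficients $a_i$ up to multiples of $1/(16d)$. The functional stays positive on $Y^+$, and the lower bound on the gain falls by at most $\tau/16$.
3. In a shift, round each $\tau\alpha_i/z_0$ down to a multiple of $\tau/(16d)$. This preserves (7), and the lower bound on the gain again falls by at most $\tau/16$.

Every repair still increases Φ by at least $\tau/8$, which is what the limit on the number of repairs requires. Each update multiplies $H$ by a matrix whose entries have $O(\log(dT))$ bits and a common denominator of that length. There are polynomially many updates, so $H$, its inverse and all queries to the spanner procedure have polynomial length.
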